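# Sharp Thresholds for Identifying Communities Masked by Sparse Structures in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communities in a Gaussian graphical model can be described by writing the precision matrix as a sparse matrix plus low-rank diagonal blocks. Shi, Wang and Ying (2024) proved that this decomposition can be estimated consistently in fixed dimension. We determine how many observations are needed to find the blocks when the dimension $p$ grows. Suppose there are $p^{o(1)}$ communities of size at least $d$, with weak partial correlations of size at least $\theta$, and the sparse part has degree $s=p^{\beta+o(1)}=o(d)$ with $\beta>1/2$. We prove a sharp threshold at
$$n^*=c(\beta)\,\frac{s^2}{d^2\theta^2\log p}.$$
Above it, a three-stage procedure recovers the communities exactly. Below it, every estimator has worst-case expected misclustering rate bounded away from zero. The threshold exceeds the known lower bounds by a power of $p$. The constant $c(\beta)$ is given by an extremal problem for entire functions, and $c(1)=2$. For $\beta>5/7$ the usual local criterion for exact recovery fails: over a range of sample sizes, any almost correct clustering can be completed, and the true one can be placed on a short list, but it cannot be selected from that list.

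## 1 Introduction

Variables measured in genomics, brain imaging and finance often fall into groups that share a common driver, while individual pairs also interact directly. Shi, Wang and Ying (2024) model both effects through the precision matrix $\Theta=S+L$. Here $S$ is sparse, and $L$ has low-rank diagonal blocks indexed by unknown communities. Building on Chandrasekaran, Parrilo and Willsky (2012), they prove selection consistency of a penalized likelihood estimator and bound the error of a subsequent $K$-means step. Their asymptotic theory keeps $p$ fixed. It therefore leaves open what the unknown sparse structure costs when the aim is to find the communities.

The closest lower bounds do not capture this cost. Bunea et al. (2020) find the minimax rate for clustering variables when the residual covariance is diagonal. For communities of size $d$ and weak signal $\theta$, it corresponds to $n\asymp\log p/(d\theta^2)$. Peng and Shen (2026) prove several converses for sparse plus low-rank precision matrices. For recovering the inertia of a low-rank part with eigenvalues of order $d\theta$, their requirement is $n\gtrsim p/(d\theta)^2$. Neither requirement involves the degree of $S$.

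A second line of work estimates a Gaussian location parameter when some observations have shifted means (Cai and Jin, 2010; Kotekal and Gao, 2024; Diakonikolas et al., 2026). Kotekal and Gao show that the rate changes once the number of shifts exceeds the square root of the sample size, and that deconvolution then gains a logarithmic factor. We borrow deconvolution and matched mixtures from this literature. In our problem, however, the partition is unknown, the noise is Wishart, and the shifts are constrained through the degrees of a graph.

In stochastic block models with a few large communities, exact recovery becomes possible as soon as each node can be classified given the other labels (Abbe, Bandeira and Hall, 2016; Abbe and Sandon, 2015). A small hidden community requires an additional condition, which reflects its many possible locations (Hajek, Wu and Xu, 2017). We find a different obstruction, which involves only two competing partitions.

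Our contributions are as follows.

1. We prove a lower bound on the sample size for consistent clustering and for consistent estimation of $L$. It exceeds both requirements above by the factor $p^{2\beta-1+o(1)}$. The proof draws a Cholesky factor sequentially so that its fill-in cancels exactly.
2. We give a three-stage procedure that attains this bound, including its constant. It needs neither irrepresentability nor a lower bound on the entries of $S$.
3. We find the sharp threshold for completing an almost correct clustering, and for producing a short list that contains the truth. For $\beta>5/7$ it lies strictly below the recovery threshold, and at $\beta=1$ the ratio is two.

Section 2 specifies the model and the thresholds. Section 3 describes the procedure, Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

### 1.1 Notation

For a matrix $M$, let $M_i$ be its $i$-th row and $M_U=|U|^{-1}\sum_{i\in U}M_i$. We write $\|\cdot\|_1$ for the vector $\ell_1$ norm, $\|\cdot\|_2$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The map $\operatorname{cl}$ clips each entry to $[-1,1]$. A standard normal variable is denoted by $\xi$ and its density by $\varphi$.

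Limits are taken as $p\to\infty$ and are uniform over the parameter class. Constants may depend on the fixed numbers $K,\beta,\varepsilon$ below. A quantity is *negligible* if it is $O(p^{-c})$ for every $c$. We put $R=(\log p)^{3/4}$.

## 2 Graphical models with masked communities

### 2.1 The parameter class

We observe $n$ independent vectors from
$$\boldsymbol X\mid\boldsymbol C\sim N(B^T\boldsymbol C,\Theta^{-1}),\qquad \Theta=S+L.$$
The number $q$ of covariates is fixed, and their design matrix has full column rank.

Fix $K>1$, and let $p=md$ with $m\ge2$ and $d$ even. A *labeling* is a sequence $z=(z_1,\dots,z_p)$ with $z_i\in\{\pm e_1,\dots,\pm e_m\}\subset\mathbb R^m$. Its $c$-th community is $\{i:z_i=\pm e_c\}$, and the sign records the sign of a loading. Let $\mathcal Z$ contain the labelings whose nonempty communities have between $d$ and $Kd$ nodes. Write $\mathcal C(z)$ for the partition, and define
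$$W(z)_{ij}=\langle z_i,z_j\rangle,\qquad k(z,z')=\#\{i:z_i\ne z_i'\},\qquad \Delta(z,z')=\max_c\#\{i:z_{ic}\ne z'_{ic}\}.$$
The Hamming error rate $H(\mathcal C,\mathcal C')$ is the fraction of nodes on which two partitions disagree under the best matching of communities.

**Assumption 1.** For some $z^*\in\mathcal Z$, the following hold.

1. (Diagonal blocks) $L\succeq0$, and $L_{ij}=0$ between communities. Within communities,
$$\theta\le\frac{\langle z_i^*,z_j^*\rangle L_{ij}}{\sqrt{\Theta_{ii}\Theta_{jj}}}\le K\theta.$$
2. (Sparsity) Each row of $S$ has at most $s$ nonzero off-diagonal entries.
3. (Conditioning) After rescaling to unit diagonal, $\Theta$ has spectrum in $[1/K,K]$.

Let $\mathcal P$ be the class of all such $(B,S,L,z^*)$, and put $\mathcal C^*=\mathcal C(z^*)$. The class allows rank-one blocks whose loadings have comparable sizes and arbitrary signs. It also allows blocks of higher rank with the same sign patterns. All results hold equally with $-L$ in place of $L$ in part 1, which covers grouped latent variables. One only negates the scores in Section 3 and the intervals in Appendix A.2.

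**Assumption 2.** For a fixed $\beta\in(1/2,1]$,
$$m=p^{o(1)},\qquad s=p^{\beta+o(1)},\qquad s=o(d),\qquad 0<d\theta\le(\log p)^{-3}.$$

### 2.2 Two ways to mask a partition

Moving one node between two communities changes $2d$ entries in its row of $L$. The sparse part has $s$ entries in that row with which to hide the change.

Exchanging half of one community with half of another changes only $d$ entries per row, so twice as much sparsity is available for each entry. On the other hand, the statistician can now pool about $d^2$ entries.

The following extremal problem measures the trade-off. For $0<a\le b$, let $\mathcal F(a,b)$ be the set of odd entire functions $f$, real on $\mathbb R$, such that
$$\sup_{x\in\mathbb R}|f(x)|\le1,\qquad |f(x+\mathrm iy)|^2\le\exp\big(y^2+\min\{x^2+a,\ b\}\big).\tag{1}$$

**Proposition 1.** The limit
$$\Lambda(a,b)=\lim_{h\to\infty}h^{-1}\sup\{f'(0)^2:f\in\mathcal F(ah,bh)\}$$
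exists, and $a\le\Lambda(a,b)\le\min\{b,\,4a/\pi\}$.

For $l\in\{1,2\}$, put $a_l=2\beta-2+l$, $b_l=\beta-1+l$ and $\Lambda_l=\Lambda(a_l,b_l)$. The two kinds of masking lead to the sample sizes
$$n_l=\frac{l^2}{\Lambda_l}\cdot\frac{s^2}{d^2\theta^2\log p},\qquad n^*=\max\{n_1,n_2\}.\tag{2}$$
Thus $c(\beta)=\max\{1/\Lambda_1,\,4/\Lambda_2\}$.

## 3 Proposed method

### 3.1 A three-stage estimation procedure

In the first stage, we remove the covariates. Multiply the $n\times p$ data matrix by $N\le n-q$ orthonormal row vectors orthogonal to the design. This gives $N$ independent $N(0,\Theta^{-1})$ vectors. Let $\widehat\Theta$ be the inverse of their second-moment matrix. With $\nu=N-p+2$, define
$$\widehat\rho_{ij}=\frac{\widehat\Theta_{ij}}{(\widehat\Theta_{ii}\widehat\Theta_{jj})^{1/2}},\qquad Z_{ij}=\frac{\sqrt\nu\,\widehat\rho_{ij}}{(1-\widehat\rho_{ij}^2)^{1/2}}\qquad(i\ne j).$$

In the second stage, we transform these statistics in two ways. For the functions $f_1,f_2$ specified below and $\sigma_0^2=1-(\log p)^{-2}$, define the scores
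$$\psi_l(x)=\mathbb E f_l(x+\mathrm i\sigma_0\xi),\qquad T^{(l)}_{ij}=\frac{\psi_l(Z_{ij})}{\sqrt\nu\,\theta f_l'(0)},\qquad T^{(l)}_{ii}=1.$$
Let $Q_l(z)=\|T^{(l)}-W(z)\|_F^2$. The second score is less affected by $S$, but it is much noisier.

In the third stage, we form a list using $T^{(1)}$ and choose from it using $T^{(2)}$. Call $z\in\mathcal Z$ a *candidate* if both of the following hold.

- **(F)** $\|\operatorname{cl}(T^{(1)}_U)-W(z)_U\|_1\le(1-2\eta)d$ whenever $|U|\ge d_0$ and $z$ is constant on $U$.
- **(S)** $Q_1(z')\ge Q_1(z)+\eta d\,k(z,z')$ whenever $z'\in\mathcal Z$ and $\Delta(z,z')\le\eta d$.

The estimator $\widehat z$ minimizes $Q_2$ among the candidates. It is arbitrary if there are none.

### 3.2 Choice of tuning parameters

Given $\varepsilon\in(0,1)$, take
$$N=\lceil(1+\varepsilon/2)n^*\rceil,\qquad \eta=\frac{\varepsilon}{100},\qquad \delta=\frac{\varepsilon(2\beta-1)}{12},\qquad d_0=p^{1-\delta/2}.$$
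Let $f_l$ maximize $f'(0)$ over $\mathcal F(a_lh,b_lh)$, where $h=(1-\varepsilon/4)\log p$. A maximizer exists by Montel's theorem.

## 4 Theoretical properties

### 4.1 Identifiability

On $\mathcal P$, the matrix $\Theta$ determines the partition as soon as $2s<d$. Indeed, suppose $S+L=S'+L'$, and nodes $i,j$ are together in the first partition but apart in the second. Then $L_i,L_j$ have the same support, while $L_i',L_j'$ have disjoint supports of size at least $d$. One of these two rows of $L-L'=S'-S$ therefore has at least $d$ nonzero off-diagonal entries, which is impossible.

Our lower bounds use only blocks proportional to $\mathbf 1\mathbf 1^T$. These satisfy the transversality condition in Assumption 2 of Shi, Wang and Ying (2024). To see this, let the tangent vector $y\mathbf 1^T+\mathbf 1y^T$ vanish on the nonedges of $S$ in a block. For $2s+2<d$, every node belongs to a triangle of nonedges, and this forces $y=0$.

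### 4.2 Asymptotic analysis

Throughout, Assumption 2 holds and $\varepsilon\in(0,1)$ is fixed. We begin with the lower bound.

**Theorem 1.** If $n\le(1-\varepsilon)n^*$, then
$$\liminf_{p\to\infty}\ \inf_{\widehat{\mathcal C}}\sup_{\mathcal P}\mathbb E\,H(\widehat{\mathcal C},\mathcal C^*)\ge\frac17,\qquad \liminf_{p\to\infty}\ \inf_{\widehat L}\sup_{\mathcal P}\mathbb E\,\frac{\|\widehat L-L\|_F}{\|L\|_F}\ge\frac13.$$
This remains true on a subclass with $B=0$, identical rank-one blocks with constant loadings, and $\|\Theta-I\|_2=o(1)$.

**Remark 1.** Theorem 4 of Shi, Wang and Ying (2024) bounds the Hamming error by an estimation term for $L$ plus an oracle term. The oracle term is zero on this subclass. Theorem 1 shows that no choice of weights, penalties or clustering rule makes the error uniformly small below $n^*$.

The next theorem shows that the bound is attained.

**Theorem 2.** If $n\ge(1+\varepsilon)n^*$, then $\inf_{\mathcal P}\mathbb P\big(\mathcal C(\widehat z)=\mathcal C^*\big)\to1$.

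The quantity $n_1$ is itself a sharp threshold, for two easier tasks.

**Theorem 3.**

1. Suppose $n\ge(1+\varepsilon)n_1$, and use $N=\lceil(1+\varepsilon/2)n_1\rceil$. The following hold with probability tending to one, uniformly over $\mathcal P$.
   - The candidates include $z^*$. Their number is at most $\exp(p^{o(1)})$, and is $O(1)$ if $m$ is bounded.
   - For every $\widetilde z$ with $\Delta(\widetilde z,z^*)\le\eta d/2$, the unique minimizer of $Q_1$ on $\{z\in\mathcal Z:\Delta(z,\widetilde z)\le\eta d/2\}$ is $z^*$.
2. Suppose $n\le(1-\varepsilon)n_1$.
   - Any data-dependent list of $\exp(p^{o(1)})$ partitions contains $\mathcal C^*$ with worst-case probability tending to zero.
   - There is a fixed $\widetilde z$ such that, on the subclass $\Delta(\widetilde z,z^*)\le2d/\log p$, every estimator has worst-case probability of exact recovery tending to zero.

Substituting Proposition 1 into (2) gives the following.

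**Corollary 1.** Let $\bar c(\beta)=\max\{1/(2\beta-1),\,2/\beta\}$. Then
$$\max\Big\{\frac\pi4\,\bar c(\beta),\ \frac4{1+\beta}\Big\}\le c(\beta)\le\bar c(\beta).$$
Moreover, $n_1>n_2$ for $\beta<8/(16-\pi)\approx0.622$, and $n_2>n_1$ for $\beta>5/7$. At $\beta=1$,
$$n^*=2n_1=\frac{2s^2}{d^2\theta^2\log p}.$$

**Remark 2.** Take $m=2$, $\beta=1$ and $n=1.5\,n_1$. Every labeling with $o(p)$ mistakes can then be corrected exactly, and the data yield a list of bounded size that contains the truth. Nevertheless, the minimax Hamming error stays bounded away from zero.

## 5 Conclusion

Once the degree of the sparse part is polynomially larger than $\sqrt d$, it determines the sample size needed to find weak communities. The threshold is the larger of two quantities, one for masking single nodes and one for masking an exchange of halves.

The matching procedure uses exhaustive search and knowledge of the class parameters. Whether an efficient, adaptive method attains $n^*$ remains open. So do a closed form for $c(\beta)$ when $\beta<1$ and the case of polynomially many communities.

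## Appendix A. Technical details

### A.1 Proof of Proposition 1

Let $J(h)$ denote the supremum in the proposition. It is nondecreasing. Since $2\sqrt{ah}\,|y|\le y^2+ah$, the function $\sin(\sqrt{ah}\,\zeta)$ is admissible, so $J(h)\ge ah$.

*Existence of the limit.* For odd $k$, the Chebyshev polynomial $T_k$ satisfies $|T_k'(0)|=k$ and $|T_k(w)|\le(3\max\{1,|w|\})^k$. Put $h_0=(\log9)/a$. If $f\in\mathcal F(ah,bh)$, then
$$T_k\big(f(\zeta/\sqrt k)\big)\in\mathcal F\big(ak(h+h_0),\,bk(h+h_0)\big).$$
Hence $J(k(h+h_0))\ge kJ(h)$. Monotonicity gives $\liminf_{t\to\infty}J(t)/t\ge J(h)/(h+h_0)$ for every $h$, so the limit exists in $[a,\infty]$.

*Upper bounds.* Bernstein's inequality states that an entire function with $|F(\zeta)|\le e^{t|\operatorname{Im}\zeta|}$ has $|F'(0)|\le t$ (Boas, 1954, Chapter 11). Let $f_h\in\mathcal F(ah,bh)$ and $F_h(\zeta)=f_h(\zeta/\sqrt h)$. By Montel's theorem, $\Lambda\le t^2$ follows once we show $|F_h(\zeta)|\le e^{t|\operatorname{Im}\zeta|+o(1)}$ on compact sets.

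The three-lines theorem and (1) give
$$|f_h(x+\mathrm iy)|\le e^{\sqrt{bh}\,|y|}\qquad(|y|\le\sqrt{bh}).\tag{3}$$
Thus $\Lambda\le b$.

Next put $t^2=4a/\pi$. On the strip $\omega=u+\mathrm iv$, $0\le v\le\pi/4$, consider
$$G(\omega)=f_h(t\sqrt h\sinh\omega)\exp\big(\mathrm it^2h(2\omega+\sinh2\omega)/4\big).$$
We have $|G|\le1$ on the lower edge. On the upper edge, $\zeta=t\sqrt h\sinh\omega$ satisfies $|\zeta|^2=t^2h\cosh(2u)/2$. The exponential there has modulus $e^{-(ah+|\zeta|^2)/2}$, so again $|G|\le1$.

Inside the strip, $|G|\le\exp(C_he^{2|u|})$. As the width is $\pi/4$, the Phragmén–Lindelöf principle gives $|G|\le1$ throughout. Taking $\omega=\operatorname{arsinh}(\zeta/(th))$, and using conjugate symmetry, yields the required bound on $F_h$. ∎

### A.2 Proof of Theorem 1 and Theorem 3(2)

**Proof strategy.** Sparse random shifts can hide the position of a Gaussian mean within a short interval. We use this to hide both the partition and the corrections that keep $S$ sparse. We then simulate the sample from a noisy copy of the Cholesky factor. The constants $N,\eta,\delta$ in this subsection are separate from those in Section 3.

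**Lemma 1.** Fix $l\in\{1,2\}$ and $\eta\in(0,1)$. Let $\tau=(1+\eta)\sqrt{\Lambda_l\log p}$ and $\mu\tau\asymp s/d$. There is $\delta>0$ such that the following holds for large $p$. Every interval $I=[x_0,x_1]\subseteq[-2\mu,2\mu]$ admits a weight
$$\omega_I\le|I|\tau/2+\eta\mu\tau$$
and probability measures $\pi_{I,x}$ on $[-3R,3R]$, continuous in $x\in I$, for which
$$g_{I,x}=(1-\omega_I)\varphi(\cdot-x)+\omega_I\,\pi_{I,x}*\varphi\quad\text{satisfies}\quad \mathrm{KL}(g_{I,x}\|g_{I,x_0})\le p^{-l-\delta}.$$

**Step 1: the priors.** Suppose $n\le(1-\varepsilon)n_l$, and take $B=0$. Divide the nodes into $\lfloor m/2\rfloor$ groups of size $2d$. If $m$ is odd, the remaining $d$ nodes form a fixed independent community whose sparse part is the identity.

Let $\mathcal H$ be a family of partitions that bisect every group. Call a pair *disputed* if it lies together in some members of $\mathcal H$ and apart in others. Assume that each node belongs to at most $2d/l$ disputed pairs. For $l=1$ this is automatic.

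Choose $\eta\in(0,1)$ so small that $1+\eta<K$ and
$$(1+\eta)^2(1+8\eta)\sqrt{1-\varepsilon/2}\le1-\eta.$$
Put $N=(1-\varepsilon/2)n_l$ and $\mu=(1+\eta)\theta\sqrt N$. With $\tau$ as in Lemma 1,
$$\mu\tau=(1+\eta)^2\sqrt{1-\varepsilon/2}\;ls/d.$$

For $\mathcal C\in\mathcal H$, let $L=(1+\eta)\theta\sum_{C\in\mathcal C}\mathbf 1_C\mathbf 1_C^T$. For a pair within a group, put
$$I_{ij}=\begin{cases}[-\eta\mu,\ (1+\eta)\mu]&\text{if the pair is disputed},\\ [\sqrt NL_{ij}-\eta\mu,\ \sqrt NL_{ij}+\eta\mu]&\text{otherwise}.\end{cases}$$
These intervals do not depend on $\mathcal C$.

In each group, generate a strictly upper triangular matrix $\Gamma$, starting from its last column. For $i<j$, let $x_{ij}$ be the projection onto $I_{ij}$ of
$$\sqrt NL_{ij}-N^{-1/2}\sum_{k>j}\Gamma_{ik}\Gamma_{jk}.\tag{4}$$
Independently of the past, *flag* the pair with probability $\omega_{I_{ij}}$. If it is flagged, draw $\Gamma_{ij}$ from $\pi_{I_{ij},x_{ij}}$. Otherwise set $\Gamma_{ij}=x_{ij}$. The groups are independent, each with precision matrix
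$$\Theta=(I+\Gamma/\sqrt N)(I+\Gamma/\sqrt N)^T.$$

**Step 2: membership in $\mathcal P$.** The flags are independent and have deterministic probabilities $O(s/d)$. The expected number at a node is at most
$$\frac{2d}{l}\cdot\frac{\mu\tau}2+4d\eta\mu\tau\le(1-\eta)s.$$
Since $s^2/d=p^{2\beta-1+o(1)}$, Chernoff bounds show that, except with negligible probability, the flagged graph has degrees at most $s$ and codegrees at most $Cs^2/d$. Call this the good event.

By construction, $|\Gamma_{ij}|\le2\mu$ on unflagged pairs and $|\Gamma_{ij}|\le3R$ on flagged pairs. On the good event,
$$N^{-1/2}\sum_{k>j}|\Gamma_{ik}\Gamma_{jk}|\le CN^{-1/2}\Big(d\mu^2+s\mu R+\frac{s^2R^2}d\Big)=O(\mu\,d\theta R^2\log p)=o(\mu).$$
The projection therefore never changes (4). Hence $\Theta_{ij}=L_{ij}$ for every unflagged pair, and $S=\Theta-L$ has degree at most $s$.

Bounding row and column sums gives
$$\|\Gamma\|_2/\sqrt N\le(4d\mu+3sR)/\sqrt N=O(d\theta R\tau)=o(1).$$
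Thus $\|\Theta-I\|_2=o(1)$, and Assumption 1 holds. Our prior is this construction conditioned on the good event. Let $\mathbb P_{\mathcal C}$ be the resulting marginal law of the sample.

**Step 3: the information bound.** Under the unconditioned construction, put $Y_{ij}=\Gamma_{ij}+G_{ij}$ with independent standard normal $G_{ij}$. Order the entries as they were generated. Given the earlier entries of $Y$, the law of $Y_{ij}$ is a mixture of the densities $g_{I_{ij},x}$. By Lemma 1, convexity and the chain rule, the law of $Y$ has divergence at most $p^{2-l-\delta}$ from a product law that does not depend on $\mathcal C$.

Within each group, generate data columns $X_1,\dots,X_{2d}\in\mathbb R^n$ from $Y$ by
$$X_j=-N^{-1/2}X_{<j}Y_{<j,j}+\big(I_n-X_{<j}X_{<j}^T/N\big)^{1/2}\xi_j,$$
where the $\xi_j$ are independent $N(0,I_n)$ vectors. Stop if $\|X_{<j}\|_2^2>N$. This rule does not depend on $\mathcal C$.

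Until it stops, the law of $X_j$ given $\Gamma$ and the earlier columns is $N(-N^{-1/2}X_{<j}\Gamma_{<j,j},I_n)$. This is exactly its conditional law in a sample with precision matrix $\Theta$. On the good event, such a sample has spectral norm at most $(1+o(1))\sqrt n+o(\sqrt N)<\sqrt N$, except with negligible probability, because $p=o(N)$.

The law $\mathbb Q_{\mathcal C}$ of the simulated data thus satisfies, for a common $\mathbb Q$,
$$\max_{\mathcal H}\mathrm{TV}(\mathbb P_{\mathcal C},\mathbb Q_{\mathcal C})\to0,\qquad \max_{\mathcal H}\mathrm{KL}(\mathbb Q_{\mathcal C}\|\mathbb Q)\le p^{2-l-\delta}.\tag{5}$$

**Step 4: choice of $\mathcal H$.** For $l=2$, split each group into quarters $V_1,\dots,V_4$. Use the two partitions given in every group by
$$\{V_1\cup V_2,\ V_3\cup V_4\}\qquad\text{and}\qquad\{V_1\cup V_3,\ V_2\cup V_4\}.$$
Each node in a group is in $d$ disputed pairs. By (5) and Pinsker's inequality, the two sample laws have total variation distance $o(1)$.

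For $l=1$, random selection and Hoeffding's inequality give $e^{cd}$ bisections of $2d$ nodes such that communities from different bisections share at most $0.55d$ nodes. Repeat each bisection in all groups. By (5) and Fano's inequality, a data-dependent list of size $r$ contains a uniformly chosen member of $\mathcal H$ with probability at most
$$\frac{p^{1-\delta}+\log2}{\log(|\mathcal H|/r)}+o(1).\tag{6}$$

The groups contain at least $2p/3$ nodes. In both families, distinct members therefore satisfy
$$H(\mathcal C,\mathcal C')\ge0.3,\qquad\|L-L'\|_F\ge\sqrt{0.6}\,\|L\|_F.$$
By the triangle inequality, any estimator has average loss at least $1/2-o(1)$ times these separations. This follows from the total variation bound when $l=2$, and from (6) with $r=1$ when $l=1$. Choosing $l$ with $n_l=n^*$ proves Theorem 1.

The first claim of Theorem 3(2) also follows from (6). For the second, start from a fixed bisection $\widetilde z$. Choose $\lfloor d/\log p\rfloor$ disjoint pairs across its first two communities, and exchange any subset of these pairs. This family has $\log|\mathcal H|\asymp d/\log p\gg p^{1-\delta}$, so (6) applies with $r=1$. ∎

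### A.3 Proof of Theorem 2 and Theorem 3(1)

**Proof strategy.** The noise in $T^{(2)}$ is too large for a union bound over $\mathcal Z$. We show that all candidates belong to a small *nonrandom* set, so that a union bound over this set suffices.

Put $W^*=W(z^*)$. Define $A_{ii}=1$, and $A_{ij}=L_{ij}/(\theta\sqrt{\Theta_{ii}\Theta_{jj}})$ for $i\neq j$.

**Lemma 2.** Suppose $(1+\varepsilon/2)n_l\le N=O(n_l)$. Except with negligible probability, $T^{(l)}=A+E^{(l)}+\Xi^{(l)}$, where $E^{(l)}$ is nonrandom and symmetric with
$$\max_i\|E^{(l)}_i\|_1\le(1-4\eta)d/l.$$
Let $D$ be fixed, with entries in $[-2,2]$ and support in a union of $k$ rows and $k$ columns. Then, for $x\ge2$,
$$\mathbb P\Big(|\langle\Xi^{(l)},D\rangle|>p^{(l+1)/2-\delta}(\sqrt{kx}+x)\Big)\le e^{-x}.$$

**Lemma 3.** Assume this decomposition. Let $z\in\mathcal Z$ and $D=W^*-W(z)$.

1. If $\Delta(z,z^*)\le\eta d$, then $Q_1(z)-Q_1(z^*)\ge12\eta d\,k(z,z^*)+2\langle\Xi^{(1)},D\rangle$.
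2. For all $i,j$, we have $2d|D_{ij}|\le\|D_i\|_2^2+\|D_j\|_2^2$.
3. $Q_2(z)-Q_2(z^*)\ge4\eta\|D\|_F^2+2\langle\Xi^{(2)},D\rangle$.

Put $M=A+E^{(1)}$. Let $\mathcal Z_0$ be the set of $z\in\mathcal Z$ such that
$$\|\operatorname{cl}(M_U)-W(z)_U\|_1\le(1-\eta)d\tag{7}$$
whenever $|U|\ge d_0$ and $z$ is constant on $U$. If $z^*$ is constant on $U$, then $\operatorname{cl}(A_U)=W^*_U$. Hence $z^*$ satisfies (7), even with the bound $(1-4\eta)d$.

**Lemma 4.** The set $\mathcal Z_0$ can be divided into $\exp(p^{o(1)})$ parts of $\Delta$-diameter at most $\eta d$. For bounded $m$, boundedly many parts suffice.

**Step 1: noise bounds.** From each part in Lemma 4, select a minimizer of $\|M-W(z)\|_F$. These form a nonrandom set $\mathcal N$. With probability tending to one,
$$\|\Xi^{(1)}_U\|_1=o(d)\qquad\text{for all }|U|\ge d_0,\tag{8}$$
$$|\langle\Xi^{(1)},W(z)-W(z^\circ)\rangle|\le o(d)\,k(z,z^\circ)\qquad\text{for all }z\in\mathcal Z,\ z^\circ\in\mathcal N\cup\{z^*\},\tag{9}$$
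$$|\langle\Xi^{(2)},W(z)-W^*\rangle|=o(d^2)\qquad\text{for all }z\in\mathcal N.\tag{10}$$
Each follows from Lemma 2 and a union bound.

- For (8), use the $4^p$ matrices $\mathbf 1_Ug^T$ with $g\in\{\pm1\}^p$, and take $x=2p$. The resulting bound is $4p^{2-\delta}/d_0=o(d)$.
- For (9), at most $(2mp)^k$ labelings differ from $z^\circ$ at $k$ nodes. Take $x=k(\log|\mathcal N|+4\log p)$.
- For (10), take $k=p$ and $x=\log|\mathcal N|+\log p$.

**Step 2: the candidates.** By (8), the true labeling satisfies (F). By Lemma 3(1) and (9), it satisfies (S).

Let $z$ be any candidate. By (F) and (8), it belongs to $\mathcal Z_0$. Let $z^\circ\in\mathcal N$ represent its part. By (S), the minimality of $z^\circ$, and (9),
$$\eta d\,k(z,z^\circ)\le Q_1(z^\circ)-Q_1(z)\le2\langle\Xi^{(1)},W(z)-W(z^\circ)\rangle\le o(d)\,k(z,z^\circ).$$
Hence $z=z^\circ$, and all candidates lie in $\mathcal N$. Together with (S) at $z^*$, this proves Theorem 3(1). Only $T^{(1)}$ has been used in this step.

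**Step 3: selection.** Since $Q_2(\widehat z)\le Q_2(z^*)$, Lemma 3(3) and (10) give $\|D\|_F^2=o(d^2)$ for $D=W^*-W(\widehat z)$. So all but $o(d)$ nodes satisfy $\|D_i\|_2^2<d$. By Lemma 3(2), $D_{ij}=0$ for any two such nodes.

On these nodes, $\widehat z$ and $z^*$ therefore agree up to a signed permutation of the coordinates of $\mathbb R^m$. Such a permutation preserves (S), so we may assume $\Delta(\widehat z,z^*)=o(d)$. Adding the inequalities (S) at $\widehat z$ and at $z^*$ gives $k(\widehat z,z^*)=0$. ∎

### A.4 Proofs of the lemmas

#### Proof of Lemma 1

We obtain the mixtures by duality, in the spirit of Polyanskiy and Wu (2019). Write $a=a_l$, $b=b_l$, $\delta=\eta a/4$ and $w(y)=\varphi(y)+p^{a-b}$. For real $\psi\in L^2(w\,dy)$, the convolution $f_\psi=\psi*\varphi$ is entire. Cauchy–Schwarz gives
$$|f_\psi(x+\mathrm iy)|^2\le\|\psi\|_w^2\,e^{y^2}\min\{e^{x^2},p^{b-a}\}.\tag{11}$$
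We claim that, for large $p$,
$$|f_\psi'(0)|\le\tau\max\Big\{\sup_{[-R,R]}|f_\psi|,\ \ p^{-a/2-\delta}\|\psi\|_w\Big\}.\tag{12}$$

To prove this, assume the maximum is at most one and replace $\psi$ by its odd part. With $c^2=1/(1+\eta)$, put
$$F(\zeta)=f_\psi(c\zeta)\,e^{-(1-c^2)\zeta^2/2}.$$
Then $|F|\le1$ on $[-R,R]$. The same holds on the rest of $\mathbb R$ by (11), since $e^{-(1-c^2)R^2/2}$ is negligible. By (11) again, $F\in\mathcal F(ah,bh)$ with $h=(1+\eta/2)\log p$. Proposition 1 gives $c^2f_\psi'(0)^2\le(1+\eta)\Lambda_l\log p$, which is (12).

Apply the Hahn–Banach and Riesz theorems on $C[-R,R]\times L^2(w\,dy)$, with the norm on the right of (12). We obtain a signed measure $\lambda$ on $[-R,R]$ with total variation $\|\lambda\|\le\tau$, and a function $g$ with $\|g\|_w\le\tau p^{-a/2-\delta}$, such that
$$f_\psi'(0)=\int f_\psi\,d\lambda+\int\psi gw\qquad\text{for all }\psi.$$
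Since $f_\psi'(0)=\int\psi(y)\,y\varphi(y)\,dy$, the function $u(y)=y\varphi(y)-(\lambda*\varphi)(y)$ equals $gw$. Thus
$$\int u^2/w\le\tau^2p^{-a-2\delta}.\tag{13}$$
Replacing $\lambda$ by its odd part preserves both bounds. Its positive and negative parts $\lambda_\pm$ then have equal mass.

Let $\lambda_\pm^v$ be their translates by $v$. For $x\in I$, define the positive measure
$$\varrho_x=\int_{x_0}^x\lambda_-^v\,dv+\int_x^{x_1}\lambda_+^v\,dv+\eta\mu\tau\operatorname{Unif}[-3R,3R].$$
Its mass is $c_I=|I|\,\|\lambda\|/2+\eta\mu\tau=o(1)$, independently of $x$. Take $\pi_{I,x}=\varrho_x/c_I$ and $\omega_I=c_I/(1+c_I)$. Then $\partial_xg_{I,x}(y)=u(y-x)/(1+c_I)$, so
$$\mathrm{KL}(g_{I,x}\|g_{I,x_0})\le\chi^2(g_{I,x}\|g_{I,x_0})\le|I|^2\sup_{v\in I}\int\frac{u(y-v)^2}{g_{I,x_0}(y)}\,dy.$$

Note that $\mu\tau=p^{a-b+o(1)}$. For $|y|\le2R$, we therefore have
$$g_{I,x_0}(y)\ge\tfrac12\varphi(y-x_0)+\frac{\eta\mu\tau}{14R}\ge p^{-o(1)}w(y-v).$$
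For $|y|>2R$, the uniform component gives $g_{I,x_0}(y)\ge p^{-1}\varphi(|y|-R-1)$, while
$$|u(y-v)|\le(|y|+1+\tau)\,\varphi(|y|-R-1).$$
This second region contributes negligibly. By (13), the divergence is at most $\mu^2p^{-a-2\delta+o(1)}=p^{-l-2\delta+o(1)}$. ∎

#### Proof of Lemma 2

Drop the index $l$ from $f,\psi,a,b$. Put $a'=(1-\varepsilon/4)a$, $b'=(1-\varepsilon/4)b$, $\tau=f'(0)$ and $\mu=\theta\sqrt\nu$. By Assumption 2, $p=o(N)$. Proposition 1 gives $\mu\tau\asymp s/d$ and
$$\frac{ls}{d\mu\tau}\le\frac{1+o(1)}{\sqrt{(1+\varepsilon/2)(1-\varepsilon/4)}}\le1-5\eta.\tag{14}$$

*The score.* By (1) and Cauchy's theorem, for every real $x_0$,
$$\psi(x)=\frac1{\mathrm i\sigma_0\sqrt{2\pi}}\int_{\operatorname{Re}\zeta=x_0}f(\zeta)\,e^{(\zeta-x)^2/(2\sigma_0^2)}\,d\zeta.$$
Along the contour, the integrand decays at least as fast as $\exp(-(\operatorname{Im}\zeta)^2/(2\log^2p))$. Differentiating, and then taking $x_0=x$ or $x_0=x/2$, gives
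$$\max_{j\le2}\|\psi^{(j)}\|_\infty\le p^{b'/2+o(1)},\qquad|\psi'(x)|\le p^{a'/2+o(1)}(1+|x|)\,e^{x^2/(4\sigma_0^2)}.\tag{15}$$
The mean value property of $f$, applied to a circular complex Gaussian variable, gives $\mathbb E\psi(x+\sigma_0\xi)=f(x)$. Also, (3) and Cauchy's estimate give $\sup_{\mathbb R}|f''|=O(\log p)$.

*The mean.* The inverse of a $2\times2$ principal block of $\widehat\Theta/N$ is Wishart with $\nu$ degrees of freedom. Its scale matrix is the inverse of the corresponding block of $\Theta$ (Muirhead, 1982, Theorem 3.2.11). With $\rho=\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$, Bartlett's decomposition gives
$$Z_{ij}\overset{d}{=}\frac{\sqrt\nu}{\chi_{\nu-1}}\Big(\frac{\rho\,\chi_\nu}{\sqrt{1-\rho^2}}+\xi\Big),$$
where the three random variables are independent.

Condition on the chi variables, so that $Z_{ij}\sim N(x,\sigma^2)$. Outside an event of negligible probability, $v^2=\sigma^2-\sigma_0^2$ lies in $[0,2\log^{-2}p]$ and $\chi_\nu/\chi_{\nu-1}=1+o(1)$. The exceptional event contributes negligibly by (15).

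The conditional mean of $\psi(Z_{ij})$ is $\mathbb Ef(x+v\xi)$, which lies in $[-1,1]$. If $S_{ij}=0$, then $x=(1+o(1))\mu A_{ij}$. Since $f$ is odd and $\mu\sqrt{\log p}\to0$,
$$\mathbb Ef(x+v\xi)=x\big\{\tau+O\big((|x|+v)\log p\big)\big\}=(1+o(1))\mu\tau A_{ij}.$$
Each row of $\mathbb ET^{(l)}-A$ therefore has $\ell_1$ norm at most $s/(\mu\tau)+Ks+o(d)$. By (14), this is at most $(1-5\eta+o(1))d/l$.

If $S_{ij}=0$, the conditional density of $Z_{ij}$ is at most $p^{o(1)}e^{-y^2/(2\sigma_0^2)}$ on $[-R,R]$, and its mass outside is negligible. Hence (15) gives $\mathbb E\psi'(Z_{ij})^2\le p^{a'+o(1)}$. Since $\beta+b=1+a$ and $b\geq a$,
$$\sum_{j\ne i}\mathbb E\psi'(Z_{ij})^2\le p^{1+a'+o(1)}+sp^{b'+o(1)}\le p^{1+a'+o(1)}.\tag{16}$$

*Concentration.* The matrix $Z$ is invariant under rescaling the variables, so assume that $\Theta$ has unit diagonal. Write the sample as $G\Theta^{-1/2}$ with $G$ standard Gaussian. The set
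$$\Omega=\{G:\tfrac12I\preceq G^TG/N\preceq2I\}$$
has probability at least $1-2e^{-cN}$.

On $\Omega$, the sample second-moment matrix is a $C/\sqrt N$-Lipschitz function of $G$ in Frobenius norm, with spectrum in $[1/(2K),2K]$. On such matrices, inversion and rescaling to unit diagonal are $C$-Lipschitz, and $|\widehat\rho_{ij}|\le1-1/(4K^2)$. Thus $G\mapsto Z$ is $C$-Lipschitz on $\Omega$.

Replace $Z$ by a $C$-Lipschitz extension with values in the symmetric matrices, which exists by Kirszbraun's theorem. By (15), this changes the expectations above negligibly. Define $E^{(l)}=\mathbb ET^{(l)}-A$ and $\Xi^{(l)}=T^{(l)}-\mathbb ET^{(l)}$ using the extension.

For a Lipschitz function $F$ of a standard Gaussian vector and $x\ge2$,
$$\|F-\mathbb EF\|_{L^x}\le C\sqrt x\,\big\|\,|\nabla F|\,\big\|_{L^x}\tag{17}$$
(Pisier, 1986, Theorem 2.2). Take $F=\sum_{i\ne j}D_{ij}\psi(Z_{ij})$. Then $|\nabla F|\le CV$, where $V^2=\sum_{i\ne j}D_{ij}^2\psi'(Z_{ij})^2$. The function $V$ is $C\|\psi''\|_\infty$-Lipschitz in $G$, and $\mathbb EV^2\le kp^{1+a'+o(1)}$ by (16).

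Applying (17) first to $V$ and then to $F$ gives
$$\|F-\mathbb EF\|_{L^x}\le p^{(1+a')/2+o(1)}(\sqrt{kx}+x).$$
After division by $\mu\tau=p^{\beta-1+o(1)}$, the exponent becomes $(l+1)/2-\varepsilon a/8+o(1)$. Since $\delta<\varepsilon a/8$, Markov's inequality completes the proof. ∎

#### Proof of Lemma 3

Assumption 1 gives $(A_{ij}-W_{ij}^*)D_{ij}\ge0$. Therefore
$$Q_l(z)-Q_l(z^*)\ge\|D\|_F^2+2\langle E^{(l)},D\rangle+2\langle\Xi^{(l)},D\rangle.\tag{18}$$

(1) Put $y_i=1-\langle z_i,z_i^*\rangle\in\{0,1,2\}$. Then $|D_{ij}|\le y_i+y_j$, so
$$|\langle E^{(1)},D\rangle|\le2(1-4\eta)d\sum_iy_i.$$
Every nonempty community of $z$ or $z^*$ contains at least $(1-\eta)d$ unchanged nodes. Hence $\sum_{j:y_j=0}D_{ij}^2\ge2(1-\eta)d\,y_i$ for each $i$. By symmetry, $\|D\|_F^2\ge4(1-\eta)d\sum_iy_i$. Substitute these bounds into (18), and use $\sum_iy_i\ge k(z,z^*)$.

(2) Write $W=W(z)$, and suppose $D_{ij}\ne0$. Exchanging $z$ and $z^*$ if necessary, assume $W_{ij}=\sigma\in\{\pm1\}$. Then $W_j=\sigma W_i$.

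If $|D_{ij}|=1$, the vector $D_i-\sigma D_j=W^*_i-\sigma W^*_j$ has at least $2d$ nonzero entries. The claim follows because $D$ is integer valued.

If $|D_{ij}|=2$, then $D_i=W_i^*-W_i$ and $-\sigma D_j=W_i^*+W_i$. The parallelogram identity gives $\|D_i\|_2^2+\|D_j\|_2^2\ge4d$.

(3) By part 2 and the row bound for $E^{(2)}$, we have $|\langle E^{(2)},D\rangle|\le\frac12(1-4\eta)\|D\|_F^2$. Substitute this into (18). ∎

#### Proof of Lemma 4

We use an energy increment argument as in Frieze and Kannan (1999). Truncating the energy to handle unbounded entries is an idea of Scott (2011).

Let $\operatorname{hub}(x)=\int_0^x\operatorname{cl}(t)\,dt$. This function is convex with a 1-Lipschitz derivative, so
$$\operatorname{hub}(y)-\operatorname{hub}(x)-\operatorname{cl}(x)(y-x)\ge\tfrac12\big(\operatorname{cl}(y)-\operatorname{cl}(x)\big)^2.\tag{19}$$
Call each level set of $z^*$ a *true class*. For a partition $\mathcal V$ of one true class into cells, define
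$$\Phi(\mathcal V)=\sum_{V\in\mathcal V}|V|\sum_j\operatorname{hub}\big((M_V)_j\big).$$
Since $\|M_i\|_1\le(K^2+1)d$, we have $0\le\Phi\le K(K^2+1)d^2$.

Put $\gamma=\eta^4/(20K^2)$. Starting from the trivial partition, refine by the level sets of some $z\in\mathcal Z_0$ whenever this increases $\Phi$ by more than $\gamma d^2$. The process stops after $O(1)$ steps. Doing this in every true class divides the nodes into $(2m)^{O(1)}=p^{o(1)}$ cells.

Now fix $z\in\mathcal Z_0$. Its level sets cut each cell $V$ into *pieces* $U$. By (19) and the stopping rule, within each true class,
$$\sum_V\sum_{U\subseteq V}|U|\,\|\operatorname{cl}(M_U)-\operatorname{cl}(M_V)\|_2^2\le2\gamma d^2.\tag{20}$$
Call a piece *large* if $|U|\ge d_0$. The other pieces contain $p^{o(1)}d_0=o(d)$ nodes in total.

Let $U,U'$ be distinct large pieces of one cell. The rows $W(z)_U$ and $W(z)_{U'}$ are at $\ell_1$ distance at least $2d$, and together are supported on at most $2Kd$ coordinates. Applying (7) on those coordinates gives
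$$\|\operatorname{cl}(M_U)-\operatorname{cl}(M_{U'})\|_2\ge\frac{2\eta d}{\sqrt{2Kd}}.$$
So at most one large piece of $V$ satisfies $\|\operatorname{cl}(M_U)-\operatorname{cl}(M_V)\|_2^2<\eta^2d/(2K)$. Call it the *leading* piece. By (20), the large nonleading pieces contain at most $4K\gamma d/\eta^2$ nodes in each true class.

Define $\bar z$ on each cell to be the label of its leading piece, or $0$ if there is none. We bound $\Delta(z,\bar z)$ one coordinate $c$ at a time.

Suppose a large piece $U$ has label $\pm e_c$. Applying (7) to both $z$ and $z^*$ gives $\|W(z)_U-W_U^*\|_1\le2(1-\eta)d$. Community $c$ of $z$ therefore shares at least $\eta d$ nodes with the true community containing $U$. It follows that such pieces occur in at most $2K/\eta$ true classes.

Apart from pieces that are not large, $z_{ic}\ne\bar z_{ic}$ can occur only on nonleading pieces of these classes. Hence
$$\Delta(z,\bar z)\le\frac{8K^2\gamma d}{\eta^3}+o(d)\le\frac{\eta d}2.$$

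Finally, group the members of $\mathcal Z_0$ according to $\bar z$. Each group has diameter at most $\eta d$. Since $\bar z$ takes one of $2m+1$ values on each cell, there are at most $\exp(p^{o(1)})$ groups, and $O(1)$ groups when $m$ is bounded. ∎
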